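# A homotopy index for isolated solutions of generalized variational inequalities and applications to stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized variational inequalities in $\mathbb R^n$ given by a continuous multifunction with compact convex values. We construct a homotopy index of an isolated solution and prove that it is nonzero if and only if the solution survives all lower semicontinuous closed convex valued perturbations of the multifunction and all continuous convex perturbations of the constraint set. An exact criterion is also proved for nonisolated solutions, provided the rank of the multifunction is locally constant along the solution set. For isolated solutions, nonzero degree characterizes stability when $n\le3$, and fails to do so for every $n\ge4$. An isolated interior solution has nonzero degree exactly when it remains stable in every product of copies of the problem.

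*Keywords:* Generalized variational inequality; Solution stability; Degree theory; Homotopy index; Normal map

## 1. Introduction

The data of a variational problem are seldom known exactly, so one needs to know which solutions survive small errors. The usual certificate is a nonzero topological degree. We determine what must replace it when the data are set-valued.

We write l.s.c. and u.s.c. for lower and upper semicontinuous. The following classical facts will be used (see [2,7,8,13]).

**Theorem 1.1.** *Let $Y$ be a metric space.*

1. *(Michael) If $G:Y\to2^{\mathbb R^n}$ is l.s.c. with nonempty closed convex values, then a continuous selection of $G$ over a closed subset extends to one over $Y$.*
2. *(Cellina) If $G$ is u.s.c. with nonempty compact convex values and $\eta>0$, then some continuous map $Y\to\mathbb R^n$ has its graph in the $\eta$-neighborhood of the graph of $G$.*
3. *(Borsuk) A null-homotopic map from a closed subset of $Y$ into an open set $V\subset\mathbb R^n$ extends to a map $Y\to V$.*
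4. *(Hopf) A self-map of a sphere is null-homotopic if and only if its degree is zero.*

Degree arguments for the stability of variational inequalities were developed by Pang [16], Facchinei and Pang [3] and Robinson [18]; see Ma and Sun [11] for a recent use. Kien, Wong, Wong and Yao [10] carried them over to the generalized variational inequality GVI$(F,K)$, which asks for $x\in K$ with

$$0\in F(x)+N_K(x).\tag{1.1}$$

Here $K$ is closed and convex, $N_K$ is its normal cone and $F$ is a multifunction. Their Theorem 3.2 concerns a continuous $F$ with compact convex values. It says that an isolated solution $x_0$ of nonzero degree persists under l.s.c. perturbations of $F$ and pseudo-Lipschitz perturbations of $K$.

This hypothesis is more restrictive than it looks. We shall see that it forces *every* vector of $F(x_0)$ to lie in $-N_K(x_0)$. At an interior point it therefore forces $F(x_0)=\{0\}$. The degree thus says nothing about many solutions at which $F$ is really multivalued.

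Our aim is a necessary and sufficient condition for the stability studied in [10]. Let $m$ be the codimension of the linear span of $F(x_0)$. We reduce (1.1) to $m$ single-valued equations in $n$ unknowns and prove the following.

- If $\dim\operatorname{span}F(x)$ is the same at all solutions near $x_0$, then $x_0$ is stable exactly when the reduced equations are essential near $x_0$ (Theorem 2.1).
- An isolated solution is stable exactly when a homotopy index, formed from maps into $S^{m-1}$, is nonzero (Theorem 2.2). No monotonicity, smoothness or polyhedrality is assumed.
- For isolated solutions the degree is an exact test if $n\le3$ or $m\le2$, but not in general when $n\ge4$ (Theorem 3.1).
- The stability problem for complementarity problems contains the null-homotopy problem for all maps from an $m$-fold suspension of a finite complex to $S^{m-1}$ (Theorem 3.2).
- At isolated interior solutions, nonzero degree is equivalent to stability in all products of copies. With active constraints this can fail (Theorem 3.3).

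For solutions at which the rank jumps along the solution set we prove only sufficiency. Discontinuous $F$ are not treated.

For single-valued maps, the converse to the degree test goes back to O'Neill [15]. McLennan [12] has a set-valued version, but his perturbations only need to have their graphs near the given graph. They may shrink the values abruptly, which l.s.c. perturbations cannot do. Saint Raymond [20] and Gel'man [6] showed that large convex values force large fixed point sets, and the simple Theorem 3.1(a) is in that spirit. Testing underdetermined equations by maps into spheres is classical [9]. It underlies the generalized degree of [5] and the robustness criterion of Franek and Krčál [4]. We also use Robinson's normal map [17]. The new step is the reduction of a set-valued problem on a moving convex set to such equations, with no loss in either direction.

Section 2 constructs the index and proves the stability criteria. Section 3 applies them.

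## 2. Index theory for GVIs

Throughout, $K\subset\mathbb R^n$ is closed and convex, $\Pi$ is the metric projection onto $K$, and $B$ is the closed unit ball. The multifunction $F:\mathbb R^n\to2^{\mathbb R^n}$ is continuous (l.s.c. and u.s.c.) with nonempty compact convex values, and $x_0$ solves (1.1). Only the values of $F$ near $x_0$ matter.

**Definition 2.1.** A *perturbation* is a family $(F_p,K_p)$, indexed by a metric space $M$, which equals $(F,K)$ at some $p_0\in M$ and satisfies:

(i) $(p,x)\mapsto F_p(x)$ is l.s.c. with nonempty closed convex values on $M\times X_0$, for some neighborhood $X_0$ of $x_0$;

(ii) the sets $K_p$ are closed and convex, and $K_p\cap W\to K\cap W$ in the Painlevé–Kuratowski sense as $p\to p_0$, for some closed ball $W$ centered at $x_0$.

The solution $x_0$ is *stable* if, for every perturbation and every neighborhood $U$ of $x_0$, GVI$(F_p,K_p)$ has a solution in $U$ for all $p$ near $p_0$.

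Pseudo-Lipschitz families satisfy (ii). So for an isolated solution, stability gives the conclusion of [10, Theorem 3.2].

Put
$$E=\operatorname{span}F(x_0),\qquad k=\dim E,\qquad m=n-k,$$
and let $P$ be the orthogonal projection onto $E$. Let $\widetilde F=F$ if $0\in\operatorname{aff}F(x_0)$. Otherwise let
$$\widetilde F(x)=\{sv:1\le s\le2,\ v\in F(x)\}.$$
Then $\widetilde F$ is continuous with compact convex values and gives the same solutions as $F$. The set $C=\widetilde F(x_0)$ has affine hull $E$. Interiors relative to $E$ are denoted by $\operatorname{int}_E$.

**Lemma 2.1.** *Let $G$ be l.s.c. on a metric space, with nonempty closed convex values in $\mathbb R^n$. Then the set $\{\tau:0\in\operatorname{int}_EPG(\tau)\}$ is open. On this set, $\tau\mapsto G(\tau)\cap E^\perp$ is l.s.c. with nonempty closed convex values.*

**Proof.** Let $\tau_0$ be in the set, let $y\in G(\tau_0)\cap E^\perp$ and let $\varepsilon>0$. Choose $y_0,\dots,y_k\in G(\tau_0)$ such that the $Py_i$ span a simplex with $0$ in its interior in $E$. Replacing $y_i$ by $y+s(y_i-y)$ with $s>0$ small, we may assume $\|y_i-y\|<\varepsilon$. For $\tau$ near $\tau_0$, the set $G(\tau)$ contains points $y_i'$ with the same two properties. Hence $0\in\operatorname{int}_EPG(\tau)$, and some convex combination of the $y_i'$ lies in $E^\perp$ within $\varepsilon$ of $y$. □

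**Lemma 2.2.** *Let $H$ be u.s.c. on a compact metric space, with nonempty compact convex values in a Euclidean space, none containing $0$. Then there is a continuous unit vector field $u$ with $\langle u(\xi),y\rangle>0$ for all $\xi$ and all $y\in H(\xi)$.*

**Proof.** A vector that is strictly positive on $H(\xi)$ remains so at nearby points. Glue such vectors by a partition of unity and normalize. □

Consider the normal multifunction
$$\Psi(z)=\widetilde F(\Pi z)+z-\Pi z.$$
The solutions of (1.1) are the points $\Pi z$ with $0\in\Psi(z)$. Put
$$O=\{z:0\in\operatorname{int}_EP\Psi(z)\},\qquad R(z)=\Psi(z)\cap E^\perp .$$
By Lemma 2.1, $O$ is open and $R$ is l.s.c. on $O$. Since $R$ is locally bounded with closed graph, it is continuous there. Hence the *reduced map*
$$\varphi:O\to E^\perp,\qquad \varphi(z)=\text{the element of least norm in }R(z),$$
is continuous. It satisfies
$$\langle\varphi(z),y\rangle\ge\|\varphi(z)\|^2\qquad\text{for all }y\in R(z).\tag{2.1}$$

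We call $\varphi$ *essential* on $O'\subset O$ if there are a compact $A\subset O'$ and $\delta>0$ such that every continuous $\varphi':A\to E^\perp$ with $\|\varphi'-\varphi\|<\delta$ on $A$ has a zero. If $m=0$, this just means $O'\neq\emptyset$.

Suppose now that $x_0$ is isolated. In this case we always replace $O$ by $O\cap\Pi^{-1}(U_0)$, where $U_0$ is an open ball about $x_0$ containing no other solution. The zeros of $\Psi$ in $\Pi^{-1}(U_0)$ form the compact convex set
$$Z=x_0-\big(C\cap(-N_K(x_0))\big).$$
The zeros of $\varphi$ form its convex, relatively open subset
$$Z^\circ=Z\cap O=x_0-\big(\operatorname{int}_EC\cap(-N_K(x_0))\big).$$
For a nonempty compact convex set $Q\subset Z^\circ$ and $r>0$, put
$$\Lambda_Q=\{(q,e):q\in Q,\ e\in N_Z(q),\ \|e\|=1\},$$
$$T(Q,r)=\{z:\Pi_Zz\in Q,\ \operatorname{dist}(z,Z)\le r\},$$
where $\Pi_Z$ is the projection onto $Z$. The tube $T(Q,r)$ is compact. It deformation retracts onto $Q$, so it is contractible. For small $r$ it lies in $O$.

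**Definition 2.2.** Let $x_0$ be isolated and $m\ge1$. The *index* of $x_0$ is the family of homotopy classes of the maps
$$\gamma_Q:\Lambda_Q\to S^{m-1}\subset E^\perp,\qquad \gamma_Q(q,e)=\frac{\varphi(q+re)}{\|\varphi(q+re)\|},$$
with $r$ small. The index is *nonzero* if some $\gamma_Q$ is not null-homotopic. If $m=0$, we call the index nonzero when $Z^\circ\ne\emptyset$.

The classes do not depend on $r$, and they are compatible with restriction to smaller $Q$. The spaces $\Lambda_Q$ depend only on $F(x_0)$ and $N_K(x_0)$.

**Example 2.1.** Let $x_0\in\operatorname{int}K$ be isolated. Then $Z=\{x_0\}$, and the index is zero unless $0$ lies in the relative interior of $F(x_0)$. If it does and $m\geq 1$, the index is the class of a single map $S^{n-1}\to S^{m-1}$.

For instance, take $K=\mathbb R^4=\mathbb C^2$ and
$$F(\zeta_1,\zeta_2)=\big\{\big(2\zeta_1\bar\zeta_2,\ |\zeta_1|^2-|\zeta_2|^2\big)\big\}\times[-1,1]\subset\mathbb R^3\times\mathbb R.\tag{2.2}$$
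The only solution is $0$, and its index is the class of the Hopf map $S^3\to S^2$, which is nonzero.

Our first theorem does not assume that $x_0$ is isolated. It uses instead the condition
$$\dim\operatorname{span}F(x)=k\quad\text{for all solutions }x\text{ near }x_0.\tag{R}$$
Isolated solutions satisfy (R). Since the rank is l.s.c. and takes finitely many values, (R) also holds on a relatively open dense subset of the solution set.

**Theorem 2.1.** *Under (R) the following assertions are equivalent:*

(a) *$x_0$ is stable.*

(b) *For every neighborhood $U$ of $x_0$ there is $\varepsilon>0$ such that GVI$(F+g,K+\lambda B)$ has a solution in $U$ whenever $0<\lambda<\varepsilon$ and $g:\mathbb R^n\to\mathbb R^n$ is continuous with $\sup\|g\|<\varepsilon$.*

(c) *For every neighborhood $U$ of $x_0$, the map $\varphi$ is essential on $O\cap\Pi^{-1}(U)$.*

*The implications (c)⇒(a)⇒(b) hold without (R).*

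**Proof.** The pairs $(F+g,K+\lambda B)$ form a perturbation with parameter $(g,\lambda)$, so (a) implies (b).

If $\widetilde F\neq F$, a perturbation $F_p$ of $F$ gives the perturbation $[1,2]\cdot F_p$ of $\widetilde F$, with the same solutions. Thus (a) for $\widetilde F$ implies (a) for $F$. Also, (b) for $F$ implies (b) for $\widetilde F$, because $F\subset\widetilde F$. We may therefore assume $F=\widetilde F$.

**(c)⇒(a).** Take a perturbation, an open neighborhood $U\subset X_0\cap\operatorname{int}W$ of $x_0$, and a sequence $p_j\to p_0$. Choose $A\subset O\cap\Pi^{-1}(U)$ and $\delta$ as in the definition of essentiality.

Let $\Pi_j$ be the projection onto $K_{p_j}\cap W$. Set convergence of convex sets implies pointwise convergence of their projections [19, Chapter 4], and projections are nonexpansive. So $\Pi_j\to\Pi$ uniformly on $A$, and $\Pi_j(A)\subset U$ for large $j$.

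Discard finitely many $j$ and put
$$\Psi_j(z)=F_{p_j}(\Pi_jz)+z-\Pi_jz,\qquad \Psi_\infty=\Psi .$$
This multifunction of $(j,z)$ is l.s.c. on the compact space $(\mathbb N\cup\{\infty\})\times A$. By Lemma 2.1, after discarding finitely many more $j$, the multifunction $\Psi_j(z)\cap E^\perp$ is l.s.c. with nonempty closed convex values.

Michael's theorem extends $\varphi_\infty=\varphi$ to a continuous selection $\varphi_j(z)$. Then $\varphi_j\to\varphi$ uniformly on $A$, so $\varphi_j$ has a zero $z_j$ for large $j$. The point $\Pi_jz_j$ lies in $U\subset\operatorname{int}W$, and hence solves GVI$(F_{p_j},K_{p_j})$.

**(b)⇒(c).** Suppose that $\varphi$ is not essential on $O\cap\Pi^{-1}(U)$. Let $c$ be a continuous selection of $F$ with $c(x_0)\in\operatorname{int}_EC$. Applying Lemma 2.1 to $F-c$, we shrink $U$ to a closed ball about $x_0$ on which (R) holds and
$$Pc(x)\in\operatorname{int}_EPF(x).\tag{2.3}$$
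Note that $\Pi(U)\subset U$. Fix $\varepsilon\in(0,1)$. We construct $\lambda<\varepsilon$ and $g$ with $\|g\|\le3\varepsilon$ such that GVI$(F+g,K+\lambda B)$ has no solution in $U$.

*Step 1. We shrink the values and enlarge the constraint set.* Put
$$G(x)=(1-t)F(x)+tc(x),\qquad K'=K+\lambda B,$$
where $t\in(0,1)$ and $\lambda\in(0,\varepsilon)$ are so small that
$$F(\xi)\subset G(\Pi\xi)+\varepsilon B\qquad\text{for all }\xi\in U\cap K'.\tag{2.4}$$
For $x\in U$ we have $G(x)\subset F(x)$, and $PG(x)\subset\operatorname{int}_EPF(x)$ by (2.3).

Let $\rho$ be the projection onto $K'$. The fiber $\rho^{-1}(\xi)=\xi+N_{K'}(\xi)$ is $\{\xi\}$ if $\operatorname{dist}(\xi,K)<\lambda$. It is the ray $\xi+\mathbb R_+(\xi-\Pi\xi)$ if $\operatorname{dist}(\xi,K)=\lambda$. In both cases $\Pi$ is constant on it.

Define
$$R_0(z)=\big(G(\Pi z)+z-\Pi z\big)\cap E^\perp\cap B,\qquad A=\{z:\Pi z\in U,\ R_0(z)\ne\emptyset\}.$$
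The set $A$ is compact. By the properties of $G$, it lies in $O$, and $R_0\subset R$ on $A$. For $\xi$ in $Y=\rho(A)$, put
$$A(\xi)=A\cap\rho^{-1}(\xi),$$
$$H(\xi)=\bigcup_{z\in A(\xi)}R_0(z)=\big(G(\Pi\xi)+\xi-\Pi\xi+N_{K'}(\xi)\big)\cap E^\perp\cap B .$$
Both multifunctions have nonempty convex values and compact graphs, so they are u.s.c.

*Step 2. If $z\in A$ and $\varphi(z)=0$, then $H(\rho z)=\{0\}$.* Indeed, $x=\Pi z$ is a solution and $z-x\in-F(x)$. The space $E_x=\operatorname{span}F(x)$ has dimension $k$ by (R), and $P$ maps it onto $E$ by (2.3). Hence $E_x\cap E^\perp=\{0\}$. Every $z'\in A(\rho z)$ has $\Pi z'=x$ and $z'-x\in\mathbb R_+(z-x)\subset E_x$. So $R_0(z')\subset E_x\cap E^\perp$, which proves the claim.

Let $Y_0=\{\xi\in Y:0\in H(\xi)\}$, a compact set. If $\xi\in Y_0$, then $\varphi$ vanishes at some point of $A(\xi)$. The claim therefore shows that $H=\{0\}$ on $Y_0$, and that $\varphi\neq0$ on $A\setminus\rho^{-1}(Y_0)$.

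*Step 3. There is a continuous $g_0:\mathbb R^n\to E^\perp\cap\varepsilon B$ with $-g_0(\xi)\notin H(\xi)$ for all $\xi\in Y$.* If $A=\emptyset$, which is always so when $m=0$, take $g_0=0$. Otherwise let
$$V=\{\xi\in Y:\|y\|<\varepsilon\text{ for all }y\in H(\xi)\}.$$
This set is open in $Y$ and contains $Y_0$. Choose a continuous $\chi:Y\to[0,1]$ which equals $1$ outside $V$ and whose support $Y_1$ misses $Y_0$. Lemma 2.2 gives a continuous $u_0:Y_1\to E^\perp$ with $\langle u_0(\xi),y\rangle>0$ for $y\in H(\xi)$. We extend $\chi u_0$ by zero to $Y$.

Choose $a>0$ with $\|\varphi\|\ge a$ on $A\cap\rho^{-1}(Y_1)$. Since $\varphi$ is not essential, there is a continuous $\varphi':A\to E^\perp\setminus\{0\}$ with $\|\varphi'-\varphi\|<a^2$. By (2.1) and $R_0(z)\subset B$,
$$\langle\varphi'(z),y\rangle>0\qquad\text{for }z\in A\cap\rho^{-1}(Y_1),\ y\in R_0(z).$$
Extend $\varphi'$ to a continuous map $\mathbb R^n\to E^\perp$ and put
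$$h(\xi,z)=\chi(\xi)u_0(\xi)+(1-\chi(\xi))\varphi'(z).$$
Let $z\in A(\xi)$. If $\chi(\xi)=0$, then $h(\xi,z)=\varphi'(z)\neq0$. Otherwise $h(\xi,z)$ has positive inner product with every $y\in R_0(z)$. Thus $h\ne0$ on the compact graph of $A(\cdot)$, and hence on a neighborhood of it in $Y\times\mathbb R^n$.

By Cellina's theorem there is a continuous $\sigma:Y\to\mathbb R^n$ whose graph lies in this neighborhood. Put
$$g_0(\xi)=\varepsilon\,\frac{h(\xi,\sigma(\xi))}{\|h(\xi,\sigma(\xi))\|}\qquad(\xi\in Y).$$
On $V$ we have $-g_0(\xi)\notin H(\xi)$ because $\|g_0(\xi)\|=\varepsilon$. Outside $V$ the same holds because $g_0(\xi)$ is a positive multiple of $u_0(\xi)$. Finally, extend $g_0$ continuously with values in $E^\perp\cap\varepsilon B$.

*Step 4. We return to $F$.* Put $G'(\xi)=G(\Pi\xi)+\xi-\Pi\xi+g_0(\xi)$. Then
$$0\notin G'(\xi)+N_{K'}(\xi)\qquad\text{for all }\xi\in U\cap K'.$$
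Otherwise $-g_0(\xi)\in R_0(z)$ for some $z\in\rho^{-1}(\xi)$. This gives $\xi\in Y$ and $-g_0(\xi)\in H(\xi)$, contrary to Step 3.

Let $L=3+\max\{\|v\|:v\in F(U)\}$. Apply Lemma 2.2 to $G'(\xi)+(N_{K'}(\xi)\cap LB)$ on $U\cap K'$, and call the resulting field $w$. By (2.4), $F(\xi)\subset G'(\xi)+3\varepsilon B$. Therefore
$$\langle w(\xi),\,v+3\varepsilon w(\xi)+\nu\rangle>0\qquad\text{for }v\in F(\xi),\ \nu\in N_{K'}(\xi)\cap LB.$$
Let $g:\mathbb R^n\to3\varepsilon B$ be a continuous extension of $3\varepsilon w$. An equality $v+g(\xi)+\nu=0$ forces $\|\nu\|\le L$, and so contradicts the last inequality. Thus GVI$(F+g,K')$ has no solution in $U$. As $\varepsilon$ is arbitrary, (b) fails. □

For example, if $F(x_0)$ spans $\mathbb R^n$, then (R) is automatic. In that case $x_0$ is stable exactly when it is a limit of points $x\in K$ at which $\operatorname{int}\widetilde F(x)$ meets $-N_K(x)$.

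**Theorem 2.2.** *An isolated solution is stable if and only if its index is nonzero.*

**Proof.** We use Theorem 2.1(c). If $m=0$, then $O=Z^\circ\subset\Pi^{-1}(x_0)$ and the assertion is immediate. Let $m\ge1$.

Suppose that $\gamma_Q$ is not null-homotopic. Given $U$, choose $r$ so small that $T=T(Q,r)\subset O\cap\Pi^{-1}(U)$. A zero-free map on $T$ sufficiently close to $\varphi$ would be homotopic to $\varphi$ in $E^\perp\setminus\{0\}$ on the set $\{q+re:(q,e)\in\Lambda_Q\}$. Since $T$ is contractible, $\gamma_Q$ would be null-homotopic. So $\varphi$ is essential on $O\cap\Pi^{-1}(U)$.

Conversely, suppose that the index is zero. Let $A\subset O$ be compact and $\delta>0$. We look for a zero-free map on $A$ within $\delta$ of $\varphi$, and may assume $A\cap Z\neq\emptyset$. Choose a compact convex $Q\subset Z^\circ$ which is a neighborhood of $A\cap Z$ in $Z$. For small $r$, the tube $T=T(Q,r)$ satisfies
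$$T\subset O,\qquad \|\varphi\|<\delta/2\text{ on }T,\qquad A\cap\{\operatorname{dist}(\cdot,Z)\le r\}\subset T.$$
The restriction of $\varphi$ to $T\cap\{\operatorname{dist}(\cdot,Z)=r\}$ is null-homotopic in $\{y\in E^\perp:0<\|y\|<\delta/2\}$. By Borsuk's theorem it extends over $T$ with values in that set. On $A$, use this extension where $\operatorname{dist}(z,Z)\le r$, and use $\varphi$ elsewhere. This is the required map, so $\varphi$ is not essential. □

**Example 2.2.** By Theorem 2.2, the solution $0$ of (2.2) is stable.

We also show that $K+\lambda B$ cannot be replaced by $K$ in Theorem 2.1(b). Let $f:\mathbb R^4\to\mathbb R^3$ be the positively homogeneous extension of a map $\alpha:S^3\to S^2$ representing twice the Hopf class. Take
$$K=\mathbb R^4\times\{0\},\qquad F(x,s)=\{f(x)\}\times[-1,1]\times\{0\}.$$
Here $\varphi(x,s)=(f(x),s)$. The index of $0$ is the suspension of $\alpha$, which vanishes in $\pi_4(S^3)=\mathbb Z/2$. So $0$ is unstable. If $K$ is held fixed, however, the problem is the inclusion $0\in\{f(x)\}\times[-1,1]$ in $\mathbb R^4$. Its index is $\alpha\ne0$, so the solution survives every small $g$.

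## 3. Applications

In this section $x_0$ is isolated. Let $d(x_0)$ be the degree $d(F+N_K,\Omega,0)$ of [10], where $\Omega$ is a small ball about $x_0$. By [10, Theorem 2.1(b)], it is the Brouwer degree on $\Omega$ of $x\mapsto x-\Pi(x-f(x))$ for any continuous selection $f$ of $F$. In particular, $F$ and $\widetilde F$ have the same degree. We call $x_0$ *strong* if $F(x_0)\subset-N_K(x_0)$.

**Theorem 3.1.** *The following assertions hold for an isolated solution $x_0$.*

(a) *If $d(x_0)\ne0$, then $x_0$ is strong.*

(b) *A strong solution is stable if and only if $d(x_0)\ne0$.*

(c) *If $m\le2$ or $n\le3$, then $x_0$ is stable if and only if $d(x_0)\ne0$.*

(d) *For every $n\ge4$ there is a problem with a stable isolated solution of degree zero.*

**Proof.** (a) Let $v\in F(x_0)$ with $-v\notin N_K(x_0)$, and choose a continuous selection $f$ with $f(x_0)=v$. The variational inequality defined by $f$ has no solution in $\overline\Omega$. Hence $d(x_0)=0$.

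(b) Here $Z=x_0-C$. Fix $c_0\in\operatorname{int}_EC$ and put $q=x_0-c_0$. Let $f$ be a continuous selection of $\widetilde F$ with $f(x_0)=c_0$. The normal map
$$\psi_0(z)=f(\Pi z)+z-\Pi z$$
is a selection of $\Psi$, and it equals $z-q$ on $Z$. Its local degree at $q$ is $d(x_0)$, by commutativity of the fixed point index [7] applied to $\Pi$ and $I-f$.

Apply Lemma 2.1 and Michael's theorem to $\Psi(z)-P(z-q)$. Near $q$ we obtain a continuous selection $\psi_1$ of $\Psi$ with $P\psi_1(z)=P(z-q)$. On $Z$ we have $\Psi(z)\subset E$, so $\psi_1(z)=z-q=\psi_0(z)$. Off $Z$, both maps take values in the convex set $\Psi(z)$, which misses $0$. The linear homotopy between them therefore vanishes only at $q$, and $\psi_1$ also has local degree $d(x_0)$.

The map $\psi_1(z)-(z-q)$ takes values in $E^\perp$. If $m=0$, this gives $d(x_0)=1$, and the index is nonzero because $q\in Z^\circ$.

If $m\ge1$, the reduction property of the degree shows that $d(x_0)$ is the local degree of the restriction $\psi_1:q+E^\perp\to E^\perp$. This restriction is a selection of $R$, so it is linearly homotopic to $\varphi$ without zeros off $q$. Thus $e\mapsto\gamma_Q(q,e)$ has degree $d(x_0)$ whenever $q\in Q$. Since $\Lambda_Q=Q\times S^{m-1}$, the assertion follows from Hopf's theorem and Theorem 2.2.

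(c) If $k=0$, then $x_0$ is strong and (b) applies. If $k\ge1$ and $n\le3$, then $m\le2$. By (a) and (b), it remains to show that the index is zero when $m\le2$ and $x_0$ is not strong. We may assume $Z^\circ\ne\emptyset$.

The set $Z^\circ$ is a nonempty, proper, relatively closed subset of the connected set $x_0-\operatorname{int}_EC$. So it contains a point $q_0$ on the boundary of $Z$ relative to $x_0+E$. This is impossible if $m=0$, since then $Z^\circ=O$ is open.

Let $m\in\{1,2\}$. It suffices to treat sets $Q$ containing $q_0$. For these,
$$\Gamma=\{(q,e)\in\Lambda_Q:e\in E\}$$
is nonempty. We have $N_Z(q)=E^\perp\oplus(N_Z(q)\cap E)$. Splitting $e$ accordingly identifies $\Lambda_Q$ with the double mapping cylinder of
$$Q\times S^{m-1}\longleftarrow\Gamma\times S^{m-1}\longrightarrow\Gamma .$$
Since $Q$ is contractible, $\Lambda_Q$ is homotopy equivalent to the join $S^{m-1}*\Gamma$, that is, to the $m$-fold suspension of $\Gamma$.

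For $m=1$ this space is connected, so every map to $S^0$ is constant. For $m=2$ it is a union of two cones with connected intersection. A map to $S^1$ lifts to $\mathbb R$ on each cone, and the lifts can be made to agree on the intersection. So the map is null-homotopic.

(d) Take the product of (2.2) with the equation $s=0$ in $\mathbb R^{n-4}$. The index is an iterated suspension of the Hopf map, which is nonzero [8]. The solution is not strong, so its degree is zero by (a). □

Theorems 2.2 and 3.1(a),(b) contain [10, Theorem 3.2]. The next result shows that the homotopy theory in the index cannot be avoided, even for a single-valued map plus a fixed polytope on an orthant.

**Theorem 3.2.** *Let $m\ge1$, let $\Delta$ be a simplicial complex with vertex set $\{1,\dots,b\}$, $b\geq1$, and let $\alpha:S^{m-1}*|\Delta|\to S^{m-1}$ be continuous. There are a continuous map $f:\mathbb R^{m+b}\to\mathbb R^m$ and a polytope $D\subset\mathbb R^b$ with the following property. The problem with*
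$$K=\mathbb R^m\times\mathbb R^b_+,\qquad F(x)=\{f(x)\}\times D$$
*has the unique solution $0$, this solution has degree zero, and it is stable if and only if $\alpha$ is not null-homotopic.*

**Proof.** Regard $\emptyset$ as a face of $\Delta$, and put
$$\Sigma=\{(y,u)\in K:\operatorname{supp}u\in\Delta\}.$$
This is a closed cone whose unit sphere is $S^{m-1}*|\Delta|$. Extend $\alpha$ positively homogeneously to $\Sigma$, and then continuously to a map $f$ on $\mathbb R^{m+b}$.

For $J\in\Delta$, let $w^J$ be the indicator vector of the complement of $J$. Put
$$D_0=\operatorname{conv}\{w^J:J\in\Delta\},\qquad D=D_0+\big[-\tfrac1{2b},\tfrac1{2b}\big]^b .$$
If $J\notin\Delta$, then $\sum_{i\in J}w_i\ge1$ on $D_0$, and hence $\sum_{i\in J}w_i\ge\frac12$ on $D$. We obtain:

(i) $D_0\subset\mathbb R^b_+\cap\operatorname{int}D$;

(ii) if $(y,u)\in\Sigma$, some $w\in D_0$ is orthogonal to $u$;

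(iii) if $(y,u)\in K\setminus\Sigma$, no $w\in D\cap\mathbb R^b_+$ is orthogonal to $u$.

So the solutions are the zeros of $f$ on $\Sigma$, and $0$ is the only one. The polytope $D$ has points with a negative coordinate, so $0$ is not strong and its degree is zero.

We have $E=\{0\}\times\mathbb R^b$, and
$$O=\{z:\Pi z-z\in\{0\}\times\operatorname{int}D\},\qquad \varphi=f\circ\Pi .$$
By (iii), $\Pi(O)\subset\Sigma$.

If $\alpha$ is null-homotopic, a small change of $f|_\Sigma$ near $0$ removes its zero. Then $\varphi$ is not essential, and $0$ is unstable.

Conversely, suppose that $0$ is unstable. By Theorem 2.1, $\varphi$ is not essential on $O\cap\Pi^{-1}(U)$ for some open $U\ni0$. Choose $r>0$ with $\Sigma_r=\Sigma\cap rB\subset U$. For $x=(y,u)\in\Sigma_r$, put
$$I(x)=\{(y,u-w):w\in D_0,\ \langle w,u\rangle=0\}.$$
By (i) and (ii), $I$ is u.s.c. with nonempty compact convex values in $O$, and $\Pi(I(x))=\{x\}$. Cellina's theorem gives continuous maps $\sigma:\Sigma_r\to O\cap\Pi^{-1}(U)$ with $\Pi\circ\sigma$ arbitrarily close to the identity.

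Composing $\sigma$ with zero-free approximations of $\varphi$ on $\sigma(\Sigma_r)$, we get zero-free maps on $\Sigma_r$ arbitrarily close to $f$. Since $\Sigma_r$ is a cone over the domain of $\alpha$, the map $\alpha$ is null-homotopic. □

We finally ask what the degree measures, given that it does not characterize stability. The *$\ell$-th power* of GVI$(F,K)$ is the problem on $K^\ell$ with multifunction $F(x^1)\times\dots\times F(x^\ell)$. Its perturbations may couple the $\ell$ copies. Write $x_0^\ell=(x_0,\dots,x_0)$.

**Theorem 3.3.** (a) *Let $x_0\in\operatorname{int}K$ be an isolated solution. Then $d(x_0)\neq0$ if and only if $x_0^\ell$ is a stable solution of the $\ell$-th power for every $\ell\ge1$.*

(b) *For (2.2), the solution is stable in the third power and unstable in the fourth.*

(c) *There is a problem as in Theorem 3.2 whose solution has degree zero and is stable in every power.*

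**Proof.** (a) If $d(x_0)\ne0$, then $d(x_0^\ell)=d(x_0)^\ell\neq0$, and Theorem 3.1 gives stability.

Suppose that $d(x_0)=0$. If $x_0$ is unstable, take $\ell=1$. Otherwise Theorem 3.1(b),(c) gives $k\ge1$ and $m\ge3$. By Example 2.1, the index is the class of a map $\gamma:S^{n-1}\to S^{m-1}$.

The reduced map of the $\ell$-th power is $\varphi\times\dots\times\varphi$. Near $x_0$, the map $\varphi$ is homotopic to the homogeneous extension of $\gamma$ through maps vanishing only at $x_0$. So the index of $x_0^\ell$ is the class of the $\ell$-fold join $\gamma^{*\ell}$. Up to sign, its stable class is the $\ell$-th power of the class of $\gamma$ in the stable stem $\pi_k^s$.

By Nishida's theorem [14], every element of positive degree in the stable homotopy ring of spheres is nilpotent. Hence, for some $\ell$, all sufficiently high suspensions of $\gamma^{*\ell}$ are null-homotopic. The factorization
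$$\gamma^{*(\ell+j)}=\big(\gamma^{*\ell}*\mathrm{id}_{S^{mj-1}}\big)\circ\big(\mathrm{id}_{S^{n\ell-1}}*\gamma^{*j}\big)$$
shows that $\gamma^{*(\ell+j)}$ is null-homotopic for large $j$. Now apply Theorem 2.2.

(b) The cube of the Hopf class is nonzero in $\pi_3^s$, whereas $\pi_{15}(S^{11})=0$ [21].

(c) Let $X=S^{2q-1}\cup_3e^{2q}$. For suitable $q$, Adams [1, Theorem 1.7] constructed a map from the fourfold suspension of $X$ to $X$ which induces an isomorphism in reduced complex $K$-theory. Let $\alpha$ be its composition with the collapse $X\to S^{2q}$.

Take $m=2q+1$, and let $\Delta$ be a finite complex homotopy equivalent to $S^2\cup_3e^3$. Then the domain of $\alpha$ is homotopy equivalent to $S^{m-1}*|\Delta|$.

The map $\alpha$ pulls the generator of $\widetilde K(S^{2q})$ back to a generator of $\mathbb Z/3$. So it is nonzero in reduced $K$-theory with coefficients in $\mathbb Z/3$. That theory has a Künneth isomorphism, and the suspension of a join is the smash product of the suspensions. Hence no join $\alpha^{*\ell}$ is null-homotopic.

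Consider the problem that Theorem 3.2 associates with $\alpha$. The stability argument in that proof uses only (i)–(iii) and the homogeneity of $f$ on $\Sigma$. These properties pass to $D_0^\ell$, $D^\ell$, $\Sigma^\ell$ and $f\times\dots\times f$, with $\alpha$ replaced by $\alpha^{*\ell}$. So the solution is stable in every power. □
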